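# How Many Weak Learners Does It Take to Remove Approximately Incompatible Poison?

Claude

*Autonomous unpublished manuscript*

## Abstract

One way to remove a backdoor from a training set is to exploit incompatibility: clean data should not teach a model the attacker's labels. We determine what this costs when the learner is a black box and incompatibility is only approximate. Suppose that at most $s$ of $n$ examples are poisoned, that weak learners are trained on subsamples of rate at most $\alpha\le 1/2$, and let $k=\alpha s$. Assume that sampling the clean data as a whole more heavily raises the probability of each poisoned label by at most $\delta$. The defender must discard all the poison and keep every example whose label retains an advantage $\Delta\ge4\delta$ after any $3s$ deletions. We show that $\mathrm{poly}(n,1/\Delta)\exp(O(\delta^2k/\Delta^2))$ training runs suffice for every learner, and that $\exp(\Omega(\delta^2k/\Delta^2))$ are necessary in the worst case. The defense has to be iterative: a single batch needs $e^{\Omega(k)}$ runs even when $\delta=0$. Our general algorithm performs an exponential search between runs. Under an additional stability assumption, and for $\delta$ below $\Delta$ by a logarithmic factor, a second algorithm meets the bound in total running time, up to a squared logarithm in the exponent.

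## 1 Overview

A backdoor attack corrupts part of a training set so that the trained model outputs the attacker's label whenever a trigger appears (Gu et al., 2017). The paper *Defending against backdoor attacks using ensembles of weak learners*, later revised as Jin et al. (2023), proposes to find the corrupted examples by watching the learner itself. Its premise is that clean and poisoned data are *incompatible*: neither helps a model learn the other. It proves that a subset minimizing a bootstrapped error is then entirely clean or entirely poisoned, and it looks for such subsets with an iterative heuristic.

Two obstacles separate this idea from a guarantee. First, incompatibility must hold exactly and for all subsets, which fails even for nearest neighbors (Remark 1). Second, nothing bounds the number of models that must be trained. The obvious fallback is to retrain until a subsample happens to miss the poison. If a subsample contains $k$ poisoned examples on average, this takes $e^{\Theta(k)}$ runs. In that paper's experiments, a random eighth of the data has $k$ between about 30 and 125.

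We address both obstacles. We ask only that the clean data *as a whole* help each poisoned label by at most $\delta$, so individual examples and entire classes may still help. We require the defense to keep every label that has advantage $\Delta\ge4\delta$ after any deletion of three times the poisoning budget. The worst-case number of training runs is then

$$\exp\big(\Theta(\delta^2k/\Delta^2)\big),$$

up to polynomial factors (Corollary 4.4 and Theorem 6.1). For constant $\Delta$, polynomially many runs suffice exactly when $\delta=O(\sqrt{\log n/k})$. The upper bound assumes no convexity, monotonicity or linearity of the learner.

**Techniques** Our first algorithm, **Paced Growth**, raises all sampling rates from zero in about $\Delta/\delta$ stages. At each stage it holds back the examples that most promote the label under test. Holding back the poison is always an option, so a poisoned label gains only about $\delta$ per stage. On a square-root scale, all the options at one stage are statistically close, and a single batch of runs evaluates all of them.

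Choosing among these options takes exponential time in general. Our second algorithm, **Tail Filtering**, avoids the search when a poisoned prediction depends little on *which* clean examples were drawn. It conditions on an unusual prediction and measures how much information this reveals about each example. At a suitable threshold, most of the information concerns the poison.

**Lower Bounds** We show that a learner can use a slack of $\delta$ to hide the poison from all but an $\exp(-\Omega(\delta^2k/\Delta^2))$ fraction of runs. We also show that even with no slack, a defense with a constant number of rounds of retraining needs $e^{\Omega(k)}$ runs.

## 2 Related Work

Our setting comes from Jin et al. (2023). Their hypothesis and ours are formally incomparable. Theirs is exact, two-directional and quantified over all subsets, and it compares a mixture with one of its pure parts. Ours is approximate, one-directional and aggregate, and it compares two mixtures.

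Bagging (Jia et al., 2021) and partition aggregation (Levine and Feizi, 2021) need no incompatibility. They do need a substantial fraction of subsamples to be free of poison, which means $k=O(1)$. In work on private black-box estimation, Linder et al. (2025) convert robustness to deletions into robustness to insertions, and Steinke and Steinke (2025) guarantee an uncorrupted subsample using covering designs, whose size is exponential in $k$. Our condition on the labels to be kept is a form of resilience (Steinhardt et al., 2018).

Retraining is also used for attribution. Lin et al. (2022) recover sparse average marginal effects. Khaddaj et al. (2023) identify a backdoor when it is the strongest feature and a linear model predicts retraining accurately. Their guarantee concerns the optimum of a problem that is NP-hard in general. Empirically, Souly et al. (2025) report that attack success depends mainly on the number of poisoned examples and little on the amount of clean data. This motivates an approximate hypothesis like ours.

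Several of our tools are borrowed. Paced Growth resembles continuous greedy (Calinescu et al., 2011), with importance sampling in place of gradients. Tail Filtering combines the filtering strategy of robust statistics (Diakonikolas et al., 2016) with superadditivity of relative entropy, as used by Raz (1998). Square-root noise thresholds are known for reconstruction from subset sums (Dinur and Nissim, 2003) and for approximately submodular optimization (Horel and Singer, 2016). Our first lower bound adapts the hidden-set method used in the latter work. Our second adapts the layered constructions of Karp et al. (1988) and Nemirovski (1994).

## 3 Background and Setting

Identify the training set $S$ with $[n]$. A learner $\mathcal A$ is any randomized map from subsets of $S$ to classifiers. A *run* is one call to $\mathcal A$. A *round* is a batch of runs chosen before any of their results are seen.

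For a labeled point $z=(x,y)$, let

$$f_z(U):=\Pr[\mathcal A(U)(x)=y].$$

For $w\in[0,1]^n$, write $U\sim w$ when $U$ contains each $j$ independently with probability $w_j$, and let $F_z(w):=\mathbb E_{U\sim w}f_z(U)$. Averaging $1-F_z$ over a set gives the self-expansion error of Jin et al., with independent sampling in place of fixed-size sampling. We write $1_V$ for the indicator vector of a set $V$.

### 3.1 Data and threat model

The data is partitioned as $S=C\cup P$ into clean and poisoned examples. The defender knows a bound $s\ge|P|$, with $s\le n$, and fixes a rate $\alpha\le1/2$ and a margin $0<\Delta\le1/2$. We call $k:=\alpha s$ the *dose*. Throughout we assume $k\ge3$ and $s\ge5\ln(8/\Delta)$. No form is assumed for the trigger, and no example is trusted.

### 3.2 Learning objective

A label that depends on only $s$ examples might be the attacker's doing. We therefore ask the defense to keep labels that rest on more data than that.

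**Definition 3.1** (Supported labels). *A labeled point $z$ is* supported *if*

$$F_z(\alpha1_{S\setminus R})\ge F_z(0)+\Delta\qquad\text{for every }R\subseteq S\text{ with }|R|\le3s.$$

A defense *succeeds* if it returns a subset of $S$ that contains no poisoned example and every supported example. A model trained on this subset sees only clean data.

## 4 Separation under Approximate Incompatibility

### 4.1 Levels and incompatibility

Fix a positive integer $L$, the *resolution*. A vector of levels $c\in\{0,\dots,L\}^n$ defines sampling rates

$$w(c)_j:=\alpha\,(c_j/L)^2.$$

We abbreviate $F_z[c]:=F_z(w(c))$.

**Definition 4.1** (Vectors on pace). *The vector $c$ is* on pace *if, for some $t\in\{0,\dots,L-1\}$, all $c_j\le t$ and $\sum_j(t-c_j)\le st$.*

Such a vector is uniform except for a total lag equivalent to leaving out $s$ examples.

**Definition 4.2** (Approximate incompatibility). *A labeled point $z$ is* $(L,\delta)$-incompatible *with the clean data if*

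$$F_z[c+1_C]\le F_z[c]+\delta\qquad\text{for every }c\text{ on pace}.\tag{1}$$

*It is* $\delta$-incompatible *if this holds for every $L$.*

**Remark 1** Suppose $f_z$ is everywhere within $\delta/2$ of a function that never increases when a clean example is added. Coupling the two subsamples shows that $z$ is $\delta$-incompatible. This covers every function of $U\cap P$, and every increasing function of the poisoned fraction of $U$.

Because (1) advances all clean examples together, it also covers learners that some clean examples help. Take the nearest neighbor rule with a fixed tie-breaking order, and suppose the $N$ clean examples nearest to $x$ have labels other than $y$. After the advance, one of them is sampled except with probability at most $e^{-\alpha N/L^2}$. The rule can then output $y$ only because of a poisoned nearest neighbor, which was already present and nearest before the advance. Hence $z$ is $(L,e^{-\alpha N/L^2})$-incompatible, whatever the poison is. Yet clean examples of class $y$ alone make the rule predict $y$ with certainty, so incompatibility for all clean subsets fails.

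### 4.2 Paced Growth

Algorithm 1 tests one labeled point, and the defense applies it to all $z\in S$ in parallel. Given the current levels $c$ and a set $R$, let $\Lambda_R(U)$ be the probability of $U$ under $w(c+1_{S\setminus R})$ divided by its probability under $w(c+1_S)$. The subroutine MoM splits $MB$ numbers into $B$ blocks of size $M$ and returns the median of the block means.

**Algorithm 1** Paced Growth

```
Input: labeled point z, resolution L, block size M, number of blocks B
Output: keep or discard
1: c ← 0
2: b ← MoM of MB indicators that A(∅) predicts the label of z
3: for t = 1 to L do
4:     draw U_1, ..., U_MB ~ w(c + 1_S) and run A on each
5:     Y_i ← 1 if model i predicts the label of z, else 0
6:     for all R ⊆ S with |R| ≤ s:  e_t(R) ← MoM(Y_i · Λ_R(U_i))
7:     R_t ← argmin e_t(R)
8:     c ← c + 1_{S \ R_t}
9: keep z if and only if e_L(R_L) − b ≥ 5Δ/8
```

**Theorem 4.3** (Paced Growth removes the poison). *Suppose every poisoned example is $(L,\delta)$-incompatible and $L\delta\le\Delta/4$. For suitable $M$ and $B$, the defense succeeds with probability at least $1-\beta$. It uses $L$ rounds and*

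$$O\big(nL^3\Delta^{-2}(s\log n+\log(L/\beta))\big)\cdot e^{8k/L^2}$$

*runs.*

**Corollary 4.4** (Cost in terms of the slack). *If every poisoned example is $\delta$-incompatible for a known $\delta\le\Delta/4$, then*

$$\mathrm{poly}(n,1/\Delta,\log(1/\beta))\cdot\exp(512\,\delta^2k/\Delta^2)$$

*runs suffice to succeed with probability $1-\beta$.*

All proofs are in Appendix A. The sets $R_t$ need not resemble $P$. Each only has to suppress the label as well as $P$ would have. Since each set is held back for just one stage, together they remove too little data to overturn a supported label.

**Remark 2** The square in the definition of $w(c)$ matters. With equally spaced rates, testing whether to hold back $s$ examples at rate zero would cost $e^{\Theta(k/L)}$ runs. With equally spaced square roots, it costs $e^{O(k/L^2)}$ at every level.

**Remark 3** The proof never uses that $z$ belongs to $S$. At the price of retraining for each input, Algorithm 1 can therefore vet predictions at test time. This also applies to attacks whose poison is correctly labeled, provided the triggered input with the attacker's label satisfies (1).

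## 5 Tail Filtering

Line 6 of Algorithm 1 ranges over all sets of size at most $s$. This section gives two conditions under which the search can be avoided. Running times count a run of $\mathcal A$, or an evaluation of a model, as one step.

**Proposition 5.1** (Very small slack). *If the hypotheses of Theorem 4.3 hold with $L\ge256k/\Delta$, a defense succeeds with probability $1-\beta$ in time $\mathrm{poly}(n,L,1/\Delta,\log(1/\beta))$.*

This requires $\delta=O(\Delta^2/k)$. To handle larger slack, set

$$H:=\frac{8k}{L^2}+2\ln\frac{16L}{\Delta},\qquad d:=\frac{\Delta}{1000\,L\ln H},\qquad T:=\Big\lceil\frac{H+8}{2d^2}\Big\rceil.$$

**Property 5.2** (Stability). *A labeled point $z$ is* $(L,\delta)$-stable *if the following hold for every $R$ with $|R|\le3s$ and every $\ell\in\{1,\dots,L\}$.*

1. $F_z[(\ell-1)1_{S\setminus R}+1_{C\setminus R}]\le F_z[(\ell-1)1_{S\setminus R}]+\delta$.
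2. *For some function $g$, which may depend on $z$, $R$ and $\ell$,*
$$\Pr_{U\sim w(\ell1_{S\setminus R})}\big[\,|f_z(U)-g(U\cap P)|>\delta\,\big]\le e^{-H}/1000.$$

The first condition is (1) at uniform levels after deleting $R$. The second says that the choice of clean examples rarely matters much. The function $g$ is arbitrary and unknown to the defender.

Fix $R$ and $\ell$. Draw $U\sim w(\ell1_{S\setminus R})$, and let $Y$ be the fraction of $T$ independent runs on $U$ that predict the label of $z$. Write $\mu$ for the law of $(U,Y)$. For a sign $\sigma\in\{-1,1\}$ and a multiple $a\in[-1,1]$ of $1/T$, define

$$E:=\{\sigma Y\le a\},\qquad E':=\{\sigma Y\le a+4d\}.$$

Number the elements of $S\setminus R$ as $1,2,\dots$, and let

$$\pi_j:=\mu(E\mid U\cap[j]),\qquad h_j:=\mathbb E_\mu[\pi_j\ln\pi_j].$$

**Algorithm 2** Tail Filtering (one trial)

```
Input: labeled point z, resolution L
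Output: keep or discard
1: R ← ∅
2: repeat 3s times
3:     estimate F_z(α·1_{S \ R}) − F_z(0) to within Δ/4
4:     if the estimate is below 3Δ/4, return discard
5:     for every (ℓ, σ, a), estimate μ(E) and μ(E') by p and p',
           to within exp(−H)/1000
6:     pick (ℓ, σ, a) with 0.75·exp(−H) ≤ p ≤ 0.55 and p' ≤ p^0.85
7:     estimate every h_j by ĥ_j, to within exp(−H)/(100n)
8:     draw j with probability proportional to max(0, ĥ_j − ĥ_{j−1})
9:     add example j to R (any new example, if line 6 or 8 is impossible)
10: return keep
```

The defense runs $\lceil\log_2(2n/\beta)\rceil$ independent trials for each $z\in S$ and discards $z$ if any trial does.

**Theorem 5.3** (Efficient removal of stable poison). *Suppose every poisoned example is $(L,\delta)$-stable and $\delta\le d$. Then the defense succeeds with probability at least $1-\beta$ in time*

$$\mathrm{poly}(n,L,1/\Delta,\log(1/\beta))\cdot e^{O(k/L^2)}.$$

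*In particular, suppose stability holds at every resolution for a known $\delta\le c_0\Delta/\ln(k/\Delta)$, where $c_0$ is a small absolute constant. Then time*

$$\mathrm{poly}(n,1/\Delta,\log(1/\beta))\cdot\exp\big(O(\delta^2k\ln^2(k/\Delta)/\Delta^2)\big)$$

*suffices.*

The idea is that conditioning on $E$ reveals at most $\ln(1/\mu(E))$ nats about the subsample. It also nearly forces an event that depends only on the poison and is about as rare as $E'$. Line 6 picks a threshold at which these two amounts of information almost agree.

## 6 Lower Bounds

### 6.1 Results

In this section a defense may run the learner on any subsets it likes and inspect the resulting classifiers in full. We assume $n\ge7s$.

**Theorem 6.1** (The exponent is optimal). *Let $0<\delta\le\Delta$. There is a family of instances in which every clean example is supported and, for every poisoned $z$, the function $f_z$ is everywhere within $\delta/2$ of a function of $|U\cap P|$. Any defense that succeeds with probability $2/3$ on every instance in the family needs at least*

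$$\frac14\exp\Big(\frac{\delta^2k}{256\,\Delta^2}\Big)$$

*runs.*

These poisoned examples are $\delta$-incompatible and are $(L,\delta)$-stable for every $L$. The bound thus applies under the hypotheses of both Corollary 4.4 and Theorem 5.3.

**Theorem 6.2** (Iteration is necessary). *Let $1\le r<s$. There is a family of instances in which every clean example is supported and, for every poisoned $z$, the function $f_z$ depends only on $U\cap P$. Any $r$-round defense that succeeds with probability $2/3$ on every instance in the family needs at least*

$$\frac1{4(r+2)}\exp\Big(\frac{k}{2048(r+1)^3}\Big)$$

*runs.*

### 6.2 Discussion

By Theorem 6.2, an ensemble whose training sets are fixed in advance needs $e^{\Omega(k)}$ members, however its predictions are aggregated and even with no slack. With $r$ rounds and no slack, our bounds place the exponent between $\Omega(k/r^3)$ and $O(k/r^2)$. We do not close this gap.

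The hard learners are constructed for the purpose, and particular learners may admit cheaper defenses. We also do not know whether Corollary 4.4 can be matched in running time without stability. Finally, we have not measured the slack of deep networks or optimized our constants.

## 7 Conclusion

Incompatibility can remove a backdoor even when it is approximate and holds only for the clean data as a whole. For $\delta\le\Delta/4$, it reduces the exponent in the number of training runs from order $k$ to order $\delta^2k/\Delta^2$. In the worst case, no black-box defense improves on this exponent by more than a constant factor.

## References

Anonymous. Defending against backdoor attacks using ensembles of weak learners. Manuscript; an earlier version of Jin et al. (2023).

G. Calinescu, C. Chekuri, M. Pál, and J. Vondrák. Maximizing a monotone submodular function subject to a matroid constraint. *SIAM Journal on Computing*, 2011.

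I. Diakonikolas, G. Kamath, D. Kane, J. Li, A. Moitra, and A. Stewart. Robust estimators in high dimensions without the computational intractability. In *FOCS*, 2016.

I. Dinur and K. Nissim. Revealing information while preserving privacy. In *PODS*, 2003.

T. Gu, B. Dolan-Gavitt, and S. Garg. BadNets: Identifying vulnerabilities in the machine learning model supply chain. arXiv:1708.06733, 2017.

W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 1963.

T. Horel and Y. Singer. Maximization of approximately submodular functions. In *NeurIPS*, 2016.

J. Jia, X. Cao, and N. Z. Gong. Intrinsic certified robustness of bagging against data poisoning attacks. In *AAAI*, 2021.

C. Jin, M. Sun, and M. Rinard. Incompatibility clustering as a defense against backdoor poisoning attacks. In *ICLR*, 2023. arXiv:2105.03692.

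R. Karp, E. Upfal, and A. Wigderson. The complexity of parallel search. *Journal of Computer and System Sciences*, 1988.

A. Khaddaj, G. Leclerc, A. Makelov, K. Georgiev, H. Salman, A. Ilyas, and A. Mądry. Rethinking backdoor attacks. In *ICML*, 2023.

A. Levine and S. Feizi. Deep partition aggregation: Provable defenses against general poisoning attacks. In *ICLR*, 2021.

J. Lin et al. Measuring the effect of training data on deep learning predictions via randomized experiments. In *ICML*, 2022.

E. Linder, S. Raskhodnikova, A. Smith, and T. Steinke. Privately evaluating untrusted black-box functions. arXiv:2503.19268, 2025.

A. Nemirovski. On parallel complexity of nonsmooth convex optimization. *Journal of Complexity*, 1994.

R. Raz. A parallel repetition theorem. *SIAM Journal on Computing*, 1998.

A. Souly et al. Poisoning attacks on LLMs require a near-constant number of poison samples. arXiv:2510.07192, 2025.

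J. Steinhardt, M. Charikar, and G. Valiant. Resilience: A criterion for learning in the presence of arbitrary outliers. In *ITCS*, 2018.

G. F. Steinke and T. Steinke. Privately estimating black-box statistics. arXiv:2510.00322, 2025.

## A Deferred Proofs

We drop the subscript $z$ when it is fixed.

**Lemma A.1.** *Let $\Lambda$ be the likelihood ratio for lowering at most $s$ coordinates of a level vector by one level each. Under the original rates, $\Lambda=\prod_j(1+\xi_j)$, with one factor per lowered coordinate, where the $\xi_j$ are independent, have mean zero, and have variance at most $8\alpha/L^2$. Hence $\mathbb E\Lambda^2\le e^{8k/L^2}$.*

*Proof.* Both laws are products, so the ratio factors. Suppose one rate falls from $q$ to $p$. Then $\sqrt q-\sqrt p=\sqrt\alpha/L$ and $q\le1/2$. The corresponding factor has mean one and variance

$$\frac{(q-p)^2}{q(1-q)}=\frac{\alpha}{L^2}\cdot\frac{(\sqrt q+\sqrt p)^2}{q(1-q)}\le\frac{8\alpha}{L^2}.$$

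Multiplying second moments gives $\mathbb E\Lambda^2\le(1+8\alpha/L^2)^s\le e^{8k/L^2}$. □

*Proof of Theorem 4.3.* Set

$$\epsilon=\frac{\Delta}{16L},\qquad M=\Big\lceil\frac{4e^{8k/L^2}}{\epsilon^2}\Big\rceil,\qquad B=\Big\lceil8\ln\frac{n(L+1)(n+1)^s}{\beta}\Big\rceil.$$

The defense makes $n(L+1)MB$ runs, which is within the stated bound. The runs of line 2 can join the first round.

Let $c^t$ be the level vector after stage $t$. Conditionally on $c^{t-1}$, the variable $Y_i\Lambda_R(U_i)$ has mean $F[c^{t-1}+1_{S\setminus R}]$. By Lemma A.1 its second moment is at most $e^{8k/L^2}$. Chebyshev's inequality shows that a block mean errs by more than $\epsilon$ with probability at most $1/4$. By Hoeffding's inequality, the median does so with probability at most $e^{-B/8}$. The same holds for $b$ as an estimate of $F[0]$.

There are at most $n(L+1)(n+1)^s$ estimates. With probability at least $1-\beta$, all are accurate to $\epsilon$, and we assume this from now on.

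By construction,

$$c^t_j\le t\quad\text{for all }j,\qquad\sum_j(t-c^t_j)=\sum_{i\le t}|R_i|\le st.\tag{2}$$

Thus $c^t$ is on pace for every $t<L$.

Suppose $z$ is poisoned. The set $P$ is among the candidates in line 7, so by (1),

$$F[c^t]\le e_t(R_t)+\epsilon\le e_t(P)+\epsilon\le F[c^{t-1}+1_C]+2\epsilon\le F[c^{t-1}]+\delta+2\epsilon.$$

Summing over $t$ gives $F[c^L]-F[0]\le L\delta+2L\epsilon\le3\Delta/8$. The quantity tested in line 9 is at most $3\Delta/8+2\epsilon\le\Delta/2$, so $z$ is discarded.

Suppose instead that $z$ is supported. Let $D$ contain each $j$ independently with probability $1-(c^L_j/L)^2$. Sampling at rate $\alpha$ from $S\setminus D$ is the same as sampling from $w(c^L)$. Hence $F[c^L]=\mathbb E_DF(\alpha1_{S\setminus D})$.

Since $1-x^2\le2(1-x)$, equation (2) gives $\mathbb E|D|\le2s$. Bernstein's inequality yields

$$\Pr[|D|>3s]\le\exp\Big(-\frac{s^2}{2(2s+s/3)}\Big)\le e^{-s/5}\le\frac\Delta8.$$

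Support implies $F[0]+\Delta\le1$, and therefore

$$F[c^L]\ge(1-\Delta/8)(F[0]+\Delta)\ge F[0]+7\Delta/8.$$

The tested quantity is at least $7\Delta/8-2\epsilon\ge3\Delta/4$, so $z$ is kept. □

*Proof of Corollary 4.4.* Take $L=\min\{\lceil\sqrt k\rceil,\lfloor\Delta/(4\delta)\rfloor\}$, reading the second term as infinite if $\delta=0$. Then $L\ge1$ and $L\delta\le\Delta/4$. Either $L\ge\sqrt k$ or $L\ge\Delta/(8\delta)$, so $8k/L^2\le\max\{8,\,512\delta^2k/\Delta^2\}$. □

*Proof of Proposition 5.1.* Put $K=8k/L^2$ and $\epsilon=\Delta/(16L)$. The bound on $L$ gives $K\le\epsilon/2<1$. Products of the $\xi_j$ of Lemma A.1 over distinct sets are orthogonal, so

$$\mathbb E\Big(\Lambda_R-1-\sum_{j\in R}\xi_j\Big)^2\le e^K-1-K\le K^2.$$

By Cauchy–Schwarz, $F[c+1_{S\setminus R}]$ is within $\epsilon/2$ of $\mathbb EY_i+\sum_{j\in R}\mathbb E[Y_i\xi_j]$.

Estimate these $n+1$ expectations to within $\epsilon/(2s+2)$ by medians of means. All second moments are at most one, so polynomially many runs suffice. The resulting estimate is additive in $R$ and accurate to $\epsilon$ whenever $|R|\le s$. It can be minimized by sorting, and the proof of Theorem 4.3 applies. □

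For the next two lemmas, fix an $(L,\delta)$-stable point with $\delta\le d$, and a set $R$ with $|R|\le3s$.

**Lemma A.2.** *If $F(\alpha1_{S\setminus R})-F(0)\ge\Delta/2$, then some triple $(\ell,\sigma,a)$ satisfies*

$$e^{-H}\le\mu(E)\le1/2,\qquad\mu(E')\le\mu(E)^{0.9}.$$

*Proof.* Choose $\ell$ with $F[\ell1_{S\setminus R}]-F[(\ell-1)1_{S\setminus R}]\ge\Delta/(2L)$. Let $\nu$ be the law of $(U,Y)$ when the examples of $P\setminus R$ are lowered to level $\ell-1$. Put $\eta=\Delta/(16L)$, so that $e^{-H}=\eta^2e^{-8k/L^2}$. The first stability condition gives

$$\mathbb E_\mu Y-\mathbb E_\nu Y\ge\Delta/(2L)-\delta\ge4\eta.$$

Let $m$ be a median of $Y$ under $\mu$. Either $\mathbb E_\mu Y\ge m+2\eta$ or $\mathbb E_\nu Y\le m-2\eta$. Since $|Y-m|\le1$, the first case gives $\mu(Y\ge m+\eta)\ge\eta$, and the second gives $\nu(Y\le m-\eta)\ge\eta$. In the second case, Cauchy–Schwarz and Lemma A.1 imply $\mu(Y\le m-\eta)\ge\eta^2e^{-8k/L^2}$. So for some sign $\sigma$,

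$$\mu(\sigma Y\le\sigma m-\eta)\ge e^{-H}.$$

Let $J=\lceil10\ln H\rceil+5$. Since $H\ge2\ln32$, we have $J\le14\ln H$, and hence $4dJ\le\eta$. Define $I_i=-\ln\mu(\sigma Y\le\sigma m-4di)$. Then

$$\ln2\le I_1\le\dots\le I_J\le H.$$

If $I_i<0.9I_{i+1}$ for every $i<J$, then $I_J>(10/9)^{J-1}\ln2\ge He^{0.4}\ln2>H$, a contradiction. So $I_i\ge0.9I_{i+1}$ for some $i$, and $a=\sigma m-4d(i+1)$ has the required properties. Rounding $a$ down to a multiple of $1/T$ preserves $E$ and can only shrink $E'$. □

**Lemma A.3.** *Suppose $\mu(E)\ge0.7e^{-H}$, that $I:=-\ln\mu(E)\ge1/2$, and that $\mu(E')\le\mu(E)^{0.8}$. Then the scores $\kappa_j:=(h_j-h_{j-1})/\mu(E)$ are nonnegative and satisfy*

$$\sum_j\kappa_j\le I,\qquad\sum_{j\text{ poisoned}}\kappa_j\ge0.7I.$$

*Proof.* Let $\rho=\mu(\cdot\mid E)$. The relative entropy between the laws of $U\cap[j]$ under $\rho$ and $\mu$ equals $h_j/\mu(E)+I$. It is zero at $j=0$ and never exceeds $I$, because $h_j\le0$. This bounds the total score.

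Let $X_j$ indicate whether $j\in U$. These indicators are independent under $\mu$, so the chain rule gives

$$\kappa_j=\mathbb E_\rho\,\mathrm{KL}\big(\rho(X_j\mid X_1,\dots,X_{j-1})\,\big\|\,\mu(X_j)\big)\ge0.$$

By convexity of relative entropy, conditioning only on the earlier *poisoned* coordinates cannot increase this expression. Summing over poisoned $j$ and using the chain rule again,

$$\sum_{j\text{ poisoned}}\kappa_j\ge\mathrm{KL}\big(\rho(U\cap P)\,\big\|\,\mu(U\cap P)\big).\tag{3}$$

Let $Z$ be the event $|Y-g(U\cap P)|>2d$. By stability and Hoeffding's inequality,

$$\mu(Z)\le e^{-H}/1000+2e^{-2Td^2}\le0.002e^{-H}\le0.003\mu(E).$$

The event $G=\{\sigma g(U\cap P)\le a+2d\}$ depends only on $U\cap P$. It satisfies $E\subseteq G\cup Z$ and $G\subseteq E'\cup Z$. Therefore $\rho(G)\ge0.997$ and $\mu(G)\le1.003\mu(E')$.

By data processing, the right side of (3) is at least $\rho(G)\ln(1/\mu(G))$ minus the binary entropy of $\rho(G)$. That entropy is at most $0.021$ nats. So (3) is at least

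$$0.997(0.8I-0.003)-0.021\ge0.7I.\qquad\square$$

*Proof of Theorem 5.3.* We first bound the cost of the estimates. Those in lines 3 and 5 are sample means. For line 7, Cauchy–Schwarz and $\int_0^1(1+\ln t)^2dt=1$ give

$$|x\ln x-y\ln y|\le\sqrt{|x-y|}\qquad(x,y\in[0,1]).$$

Draw $U\cap[j]$, and estimate $\pi_j$ by the frequency $\hat\pi_j$ of $E$ among $N$ independent completions. Then $\hat\pi_j\ln\hat\pi_j$ is bounded and has bias at most $N^{-1/4}$ as an estimate of $h_j$. Averaging independent copies achieves the required accuracy with $\mathrm{poly}(n,T,e^H)$ runs.

Choose sample sizes so that, in any one iteration, all estimates of lines 5 and 7 are accurate with probability at least $0.9$. Choose those of line 3 so that its estimates are accurate throughout the entire defense with probability at least $1-\beta/2$. Since $e^H=(16L/\Delta)^2e^{8k/L^2}$, the running time is as claimed.

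If line 3 is always accurate, no supported example is discarded, because $|R|\le3s$ throughout.

Now let $z$ be poisoned. Call an iteration *active* if $F(\alpha1_{S\setminus R})-F(0)\ge\Delta/2$. We claim that, conditionally on the past, an active iteration that reaches line 9 adds a poisoned example to $R$ with probability at least $1/2$.

Suppose the estimates of lines 5 and 7 are accurate. Every probability of at least $0.7e^{-H}$ is then estimated with error at most $0.002$ in its logarithm. It follows that the triple of Lemma A.2 passes line 6, and that every triple passing line 6 meets the hypotheses of Lemma A.3. The estimated scores $\max(0,\hat h_j-\hat h_{j-1})/\mu(E)$ have total absolute error at most $0.02e^{-H}/\mu(E)\le0.06I$. Line 8 therefore picks a poisoned example with probability at least

$$\frac{0.7-0.06}{1+0.06}>0.6.$$

Multiplying by $0.9$ proves the claim.

A trial can add at most $s$ poisoned examples to $R$. So it completes $3s$ active iterations with probability at most $\Pr[\mathrm{Bin}(3s,1/2)\le s]\le1/2$. If line 3 is accurate, an inactive iteration discards $z$. All trials for $z$ complete $3s$ active iterations with probability at most $\beta/(2n)$. A union bound over $z$ and the estimates of line 3 proves the first statement.

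For the second, take

$$L=\min\Big\{\lceil\sqrt k\rceil,\ \Big\lfloor\frac{c_0\Delta}{\delta\ln(k/\Delta)}\Big\rfloor\Big\}\ge1.$$

Then $\ln H=O(\ln(k/\Delta))$, so $\delta\le d$ for small enough $c_0$. Also $k/L^2=O(1+\delta^2k\ln^2(k/\Delta)/\Delta^2)$. □

For the lower bounds, define the truncated count

$$t_V(U):=\min\Big\{\frac{|U\cap V|}{\alpha|V|},\ \frac14\Big\}.$$

**Lemma A.4.** *(a) Fix $U$ and $W$, let $V$ be a uniformly random $u$-element subset of $W$, and let $0<\tau\le1/4$. Then*

$$\Pr\big[|t_V(U)-t_W(U)|>\tau\big]\le2e^{-\tau^2\alpha u}.$$

*(b) If $|V|\ge6s$, $|R|\le3s$ and $U\sim\alpha1_{S\setminus R}$, then $t_V(U)=1/4$ with probability at least $2/3$.*

*Proof.* For (a), put $x=|U\cap W|/(\alpha|W|)$. The count $|U\cap V|$ is hypergeometric with mean $\alpha ux$. Its moment generating function is at most that of the corresponding binomial (Hoeffding, 1963, Theorem 4), so the usual Chernoff and Bernstein bounds apply.

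If $x\le1/4$, the probability is at most $2\exp(-\tau^2\alpha u/(2x+2\tau/3))$, and the denominator is at most one. If $x>1/4$, a deviation requires $|U\cap V|<\alpha u(1/4-\tau)$. This has probability at most

$$\exp\Big(-\frac{\alpha u(x-1/4+\tau)^2}{2x}\Big)\le e^{-2\tau^2\alpha u},$$

because $(x-1/4+\tau)^2/x$ is increasing for $x\ge1/4$.

For (b), the count $|U\cap V|$ is binomial with mean at least $\alpha|V|/2$. It falls below $\alpha|V|/4$ with probability at most $e^{-\alpha|V|/16}\le e^{-3k/8}\le1/3$. □

In both constructions below, $S$ is a fixed set of examples with distinct inputs. Given $U$, the learner outputs a classifier that assigns each $z\in S$ its recorded label independently with probability $f_z(U)$, and a fixed other label otherwise. The classifier is constant on all other inputs. Two such learners can be coupled to return the same classifier whenever their probabilities agree on $U$. Let $Q$ bound the number of runs made by the defense.

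*Proof of Theorem 6.1.* Choose $P$ uniformly among the $s$-element subsets of $S$. For clean $z$, let $f_z(U)=8\Delta\,t_S(U)$. For poisoned $z$, let $f_z(U)$ be the point nearest to $8\Delta\,t_S(U)$ in the interval

$$\big[\,8\Delta\,t_P(U)-\delta/2,\ \ 8\Delta\,t_P(U)+\delta/2\,\big].$$

This value lies between $8\Delta\,t_S(U)$ and $8\Delta\,t_P(U)$, so it is a probability. It is within $\delta/2$ of a function of $|U\cap P|$.

For clean $z$ we have $F_z(0)=0$, and Lemma A.4(b) gives $F_z(\alpha1_{S\setminus R})\ge4\Delta/3$ whenever $|R|\le3s$. Every clean example is thus supported, and success means returning exactly $S\setminus P$.

Run the defense against the learner that uses $8\Delta\,t_S(U)$ for every $z$. This execution is independent of $P$, so it returns $S\setminus P$ with probability at most $1/\binom ns\le1/7$.

Put $\tau=\delta/(16\Delta)$. By Lemma A.4(a), except with probability $2Qe^{-\tau^2k}$, every set queried in this execution satisfies $|t_P(U)-t_S(U)|\le\tau$. On such sets the two learners agree, so the real execution is identical. Therefore

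$$2/3\le1/7+2Qe^{-\tau^2k},$$

which gives $Q\ge e^{\tau^2k}/4$. □

*Proof of Theorem 6.2.* Put $u=\lfloor s/(r+1)\rfloor$ and $\tau=1/(32(r+1))$. Choose disjoint $u$-element sets $P_1,\dots,P_{r+1}$ uniformly at random. Let $P$ be their union, and let $N=S\setminus(P_1\cup\dots\cup P_r)$. Define

$$\phi_\ell(U):=\max\Big\{0,\ \max_{i\le\ell}\big(t_{P_i}(U)-2\tau i\big)\Big\},\qquad f_z(U):=8\Delta\max\big\{\phi_r(U),\ t_V(U)-2\tau(r+1)\big\},$$

where $V=P_{r+1}$ for poisoned $z$ and $V=N$ for clean $z$.

For poisoned $z$, the function $f_z$ depends only on $U\cap P$. For clean $z$, we have $f_z(\emptyset)=0$, and $f_z(U)\ge3\Delta/2$ whenever $t_N(U)=1/4$. Since $|N|\ge6s$, Lemma A.4(b) shows that clean examples are supported. Success again means returning $S\setminus P$.

Consider a simulated execution in which runs of round $\ell$ are answered using the probability $8\Delta\,\phi_\ell(U)$ for every $z$. Its output depends on the partition only through $P_1,\dots,P_r$. It therefore equals $S\setminus P$ with probability at most $1/\binom{|N|}u\le1/6$.

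The sets queried in round $\ell$ of the simulation depend on the partition only through $P_1,\dots,P_{\ell-1}$. Given those sets, each of $P_\ell,\dots,P_{r+1},N$ is a uniformly random subset of $W=S\setminus(P_1\cup\dots\cup P_{\ell-1})$ of its size, and that size is at least $u$. By Lemma A.4(a), except with total probability $2(r+2)Qe^{-\tau^2\alpha u}$, all their truncated counts are within $\tau$ of $t_W(U)$, for every query $U$ in every round.

In that event, consider a query of round $\ell$. Each term in the maximum defining $f_z$ whose offset exceeds $2\tau\ell$ is at most

$$t_W(U)+\tau-2\tau(\ell+1)\le t_{P_\ell}(U)-2\tau\ell.$$

So $f_z(U)=8\Delta\,\phi_\ell(U)$ for all $z$, and the real and simulated executions coincide. Hence

$$2/3\le1/6+2(r+2)Qe^{-\tau^2\alpha u}.$$

Finally, $u\ge s/(2(r+1))$ gives $\tau^2\alpha u\ge k/(2048(r+1)^3)$, and the bound follows. □
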